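# Provably (Im)possible Evaluation of New Options from Option-Level Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline dataset collected with options can be kept small by recording only the states at which options start and stop. Such data has been regarded as useless for evaluating options that were never run. We determine exactly which new options it can evaluate. The answer is a linear condition, the existence of a *signed cover*, and it applies to stochastic, closed-loop options with arbitrary termination functions. If a cover exists, a pessimistic algorithm attains error Õ(K^{-1/2}) from K episodes in every MDP with adequate coverage, without any invertibility assumption. If none exists, two such MDPs produce identically distributed data and give different values to the new option. When evaluation is possible, its worst-case sample complexity is doubly exponential in the horizon H. With ten states, constant concentrability and options lasting at most two steps, Ω(2^{2^H}) episodes can be necessary, although polynomially many suffice when primitive transitions are recorded. Finally, deciding whether a new option can be evaluated is PSPACE-complete.

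## 1 Introduction

Options are closed-loop policies that run until a termination condition is met (Sutton et al., 1999). In offline reinforcement learning (RL), they give the experimenter a choice of what to record. Hu and Leung (2023) compare a dataset $\mathcal D_1$ of state-option-utility tuples with a dataset $\mathcal D_2$ of primitive transitions. The first is smaller. Its drawback, they remark in their Section 5.3, is that it cannot evaluate new options, which is what offline option discovery requires.

This remark is too pessimistic. Consider a three-day treatment. Some patients are treated on days 1 and 2, some on day 2 only, and some on days 2 and 3. Each course is an option, so no state is recorded in the middle of it. Nobody is treated on all three days, and no concatenation of the recorded courses gives that treatment. We will see that, under a coverage condition, its value can nevertheless be estimated at the parametric rate. This raises the question we study: *which new options can be evaluated from $\mathcal D_1$, and at what cost?*

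Our contributions are as follows. First, we define signed covers and prove that evaluation is impossible without one (Theorem 2). Second, we give an algorithm that evaluates, and competes with, every policy that has a cover (Theorem 3). Hence a value that is identified in all covered MDPs is automatically estimable at rate $\tilde O(K^{-1/2})$. Third, we prove upper and lower bounds of the form $2^{2^{\Theta(H)}}$ on the worst-case number of episodes (Theorem 4). This separates $\mathcal D_1$ from $\mathcal D_2$ on a problem that both can solve. Last, we show that recognizing the evaluable options is PSPACE-complete (Theorem 5).

## 2 Related Work

**Evaluating Options.** The guarantees of Hu and Leung (2023) for $\mathcal D_1$ concern policies that select logged options where the behavior policy also selects them. Intra-option learning (Sutton et al., 1999), off-policy termination (Harutyunyan et al., 2018), option-based importance sampling (Guo et al., 2017) and intra-option fitted Q-evaluation (Deng and Hanna, 2026) can handle changed options. They do so using primitive transitions. We know of no earlier characterization for option-level data.

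**Identification without Inversion.** A functional can be identified even when the inverse problem behind it has many solutions (Kallus et al., 2021; Bennett et al., 2022). In algebra, the elements on which a homomorphism is determined by its values on a substructure form the *dominion* of that substructure. Dominions are described by zigzags for semigroups (Isbell, 1966) and by a tensor criterion for rings (Silver, 1967). Signed covers are an analogue for controlled processes. The triangular matrices in our impossibility proof are the standard device of that theory, and converting signed matrices to stochastic ones goes back to Turakainen (1969).

**Rewriting Systems.** Our hard instances use three known ideas: encoding computation and repeated squaring by two-term relations (Mayr and Meyer, 1982), running a deterministic machine in both directions (Lewis and Papadimitriou, 1982), and rewriting one letter at a time (Wrochna, 2018).

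## 3 Preliminaries

### 3.1 Episodic MDP with Options

An MDP $M$ has finite state and action sets $\mathcal S,\mathcal A$, a horizon $H$ and a fixed initial state. Each triple $(h,s,a)$ has a joint law for a reward in $[0,1]$ and the next state. Episodes end in a dummy state $\perp$ at step $H+1$. An option $o\in\mathcal O$ has action probabilities $\pi^o_h$ and termination probabilities $\beta^o_h$, with $\beta^o_{H+1}=1$.

We keep track of the part of the state that options use. Write $\mathcal S=\mathcal X\times\mathcal Y$. Options and policies read only the *feature* $x\in\mathcal X$, while the dataset records whole states. We fix $\mathcal X,\mathcal A,\mathcal O,H$ and the initial feature $x_1$, and let the finite set $\mathcal Y$ and the dynamics vary. The sizes of $\mathcal S,\mathcal X,\mathcal A,\mathcal O$ are $S,X,A,O$. Taking $|\mathcal Y|=1$ gives the setting of Hu and Leung. When $X=1$ we call the options *state-blind*, and $M$ then ranges over all finite MDPs.

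A *path* is a sequence $\gamma=(x_1,a_1,\dots,x_H,a_H,\perp)$. A *policy* $\pi$ draws each action from the history of features and actions. This includes hierarchical policies over any set of new options. Let $\pi(\gamma)$ be the product of its action probabilities along $\gamma$, and let $V_M(\pi)$ be its expected return.

A *row* is a triple $i=(h,s,o)$. For a run of $o$ started in state $s$ at step $h$, with total reward $u$, define
$$T_i(t,s')=\mathbb P(\text{the run stops in }s'\text{ at step }t),\qquad U_i(t,s')=\mathbb E\big[u\,\mathbb I[\text{it stops in }s'\text{ at step }t]\big].$$
For two MDPs with the same states and initial state, set
$$\Delta_i(M,M')=H\|T_i-T_i'\|_1+\|U_i-U_i'\|_1\le 4H.$$

### 3.2 Offline RL with New Options

A hierarchical behavior policy $\rho$ is run for $K$ episodes. The dataset $\mathcal D_1$ lists, in order, the starting step, starting state, option and total reward of each run. Let $\theta^\rho_i$ be the probability that an episode contains a run from row $i$.

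Let $M_0$ be an MDP with $|\mathcal Y|=1$ and uniformly random next features. A triple $(h,x,o)$ is *logged* if $\rho$ starts it with positive probability in $M_0$. No other triple can occur in the data in any MDP. Let $\bar d_h(s)$ be the largest probability with which any policy reaches $s$ at step $h$, and define
$$C(M)=\max\big\{\bar d_h(s)/\theta^\rho_{h,s,o}:\ s=(x,y),\ (h,x,o)\text{ logged}\big\},$$
with $0/0=0$. We call $M$ *covered* if $C(M)<\infty$.

A *window* is a triple $e=(h,t,o)$ with $1\le h<t\le H+1$. It splits a path as $\gamma=pgq$, into a prefix $p$ ending at $x_h$, a segment $g=(x_h,a_h,\dots,x_t)$, and a suffix $q$ starting at $x_t$. The weight that the option gives to the segment is
$$L_e(g)=\beta^o_t(x_t)\prod_{m=h}^{t-1}\pi^o_m(a_m|x_m)\prod_{m=h+1}^{t-1}\big(1-\beta^o_m(x_m)\big).$$

**Definition 1 (Signed cover).** A signed cover of $\pi$ is a family of real numbers $w_e(p,q)$, vanishing unless $(h,x_h,o)$ is logged, such that
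$$\sum_{e=(h,t,o):\ h\le m<t}w_e(p,q)\,L_e(g)=\pi(\gamma)\qquad\text{for every path }\gamma\text{ and step }m\in[H].\tag{1}$$
In each term, $\gamma=pgq$ is the splitting given by $e$.

The weights may be negative and may depend on everything outside the window. They cannot depend on its unrecorded interior.

**Example 1 (Logged options).** Let $\mu$ be a hierarchical policy that starts only logged triples. Take $w_e(p,q)$ to be the probability that $\mu$ plays the actions of $p$ and then starts $o$, times the probability that $\mu$, restarted at step $t$, plays the actions of $q$. Every step belongs to exactly one run, so (1) holds.

**Example 2 (Overlaps).** In the treatment example, give the windows on days $\{1,2\}$, $\{2\}$ and $\{2,3\}$ the weights $+1,-1,+1$ along the fully treated path. Each day receives total weight one.

**Example 3 (Interruption).** Let $o_1,o_2$ share their action probabilities and stop on disjoint feature sets $\mathcal X_1,\mathcal X_2$. Suppose both are logged initially and on these sets. A new option, started at step 1, stops on whichever set comes first and hands over to $\mu$ from Example 1. Count $\perp$ in $\mathcal X_1$, and call a run of $o_j$ complete if it stops in $\mathcal X_j$. Give sign $(-1)^{k-1}$ to each of the two schedules that complete $k$ alternating runs and then hand over.

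Group a path's visits to $\mathcal X_1\cup\mathcal X_2$ after step 1 into maximal blocks of one type. Schedules hand over only at the start of a block. At block $k\ge2$ exactly two do so, with $k$ and $k-1$ runs, and they cancel. Only the first block remains. Covering each schedule as in Example 1 therefore covers the new policy.

We next attach an occupancy measure to a cover. Let $\alpha(p,s)$ be the probability in $M$ that playing the actions of $p$ produces the features of $p$ and ends in state $s$. Let $b(q|s')$ be the probability that playing the actions of $q$ from state $s'$ produces the features of $q$. Define
$$|w|_{h,o}(p)=\sup\sum_q|w_{(h,t,o)}(p,q)|\,b(q|s'),\qquad \theta^w_{h,s,o}=\sum_p\alpha(p,s)\,|w|_{h,o}(p).$$
The supremum is over $t$, over all MDPs defining $b$, and over their states $s'$. Finally, put
$$Z^w=\sum_i\theta^w_i,\qquad \overline Z^w=\sum_i\mathbb I[\theta^w_i>0],\qquad C^w=\max_i\theta^w_i/\theta^\rho_i.$$
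In Example 1, $\theta^w$ is the state-option occupancy measure of $\mu$, and these are the three complexity parameters of Hu and Leung. In Example 2, $Z^w=3$. In Example 3, $Z^w\le2H^2$.

A cover transfers accuracy from the logged options to the new policy. (See Appendix A for the proof.)

**Theorem 1 (Value difference).** *If $w$ is a signed cover of $\pi$, then for any $M,M'$ with the same states and initial state,*
$$|V_M(\pi)-V_{M'}(\pi)|\le\sum_i\theta^w_i\,\Delta_i(M,M'),$$
*where $\theta^w$ is computed in $M$.*

The next result shows that no other mechanism works in all covered MDPs. (See Appendix B.)

**Theorem 2 (Impossibility).** *If $\pi$ has no signed cover, there are MDPs $M^+,M^-$ on the same states, with $C(M^\pm)\le4C(M_0)<\infty$, such that $\mathcal D_1$ has the same law in both for every $K$, but $V_{M^+}(\pi)\ne V_{M^-}(\pi)$.*

## 4 The Algorithm

We apply model-based pessimism (Uehara and Sun, 2022), with constraints placed only on whole runs. The algorithm is given neither $\rho$ nor a cover. Let $\iota=\ln(4KHSO/\xi)$.

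**Algorithm 1: Pessimistic evaluation of new options**

1. **Input:** $\mathcal D_1$, a failure probability $\xi\in(0,1)$, and a finite policy set $\Pi$.
2. For each row $i$ with $n_i\ge1$ runs, compute the empirical averages $\widehat T_i,\widehat U_i$ and the radius $\Gamma_i=5\sqrt{H^3S\iota/n_i}$.
3. Let $\mathcal C$ be the set of MDPs $M'$ with $H\|\widehat T_i-T'_i\|_1+\|\widehat U_i-U'_i\|_1\le\Gamma_i$ for all these rows.
4. **Output:** the estimates $\widehat V(\pi)=\inf_{M'\in\mathcal C}V_{M'}(\pi)$ and a policy $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat V(\pi)$.

The next two statements are proved in Appendix C.

**Theorem 3 (Evaluation error and suboptimality).** *With probability at least $1-\xi$, simultaneously for every policy $\pi$ and every signed cover $w$ of $\pi$,*
$$0\le V_M(\pi)-\widehat V(\pi)\le15\sqrt{\frac{C^wH^3S\,Z^w\overline Z^w\,\iota}{K}}.\tag{2}$$
*If $\pi\in\Pi$, the right side also bounds $V_M(\pi)-V_M(\widehat\pi)$.*

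**Corollary 1 (Characterization).** *For any options, behavior policy and target $\pi$, the following are equivalent.*

1. *$\pi$ has a signed cover.*
2. *Among covered MDPs, the law of $\mathcal D_1$ determines $V_M(\pi)$.*
3. *There is a constant $\kappa$, independent of $M$, $K$ and $\xi$, such that in every covered MDP, $|\widehat V(\pi)-V_M(\pi)|\le\kappa S\sqrt{C(M)\iota/K}$ with probability at least $1-\xi$.*

*One can take $\kappa=15H^2\sqrt O\,\|w\|_1$ for any cover $w$, where $\|w\|_1=\sum_{e,p,q}|w_e(p,q)|$.*

**Remark 1.** Bound (2) needs coverage only of the rows that the cover uses. It has the form of the leading term that Hu and Leung obtain from $\mathcal D_2$. For the policies of Example 1, their bound for $\mathcal D_1$ is smaller by $\sqrt S$. Our gain is the class of policies reached, which by Theorem 2 cannot be enlarged. We do not claim that Algorithm 1 is computationally efficient.

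## 5 Sample Complexity and Computational Complexity

### 5.1 Evaluating a New Option

The constant $\kappa$ is polynomial in the examples above. We now determine how large it can be. Options with nearly equal probabilities make (1) ill-conditioned for a trivial reason, so we fix their precision. (See Appendix D for the proof.)

**Theorem 4 (Worst-case sample complexity).**

*(a) Suppose all action and termination probabilities of the options are multiples of $1/B$, and let $N=H(XA)^H$. Every policy with a signed cover has one with $\|w\|_1\le N(NB^{2H})^N$. Hence, for fixed $X,A,B$, it can be evaluated to accuracy $\epsilon$ from $2^{2^{O(H)}}\cdot\tilde O\big(C(M)S^2O/\epsilon^2\big)$ episodes.*

*(b) For every $H\ge2$, there are 23 state-blind options on 8 actions, with $B=6$ and durations at most two, a behavior policy, and a new deterministic option $\pi$ with a signed cover, such that the following holds. There are MDPs $M^\pm$ with $S=10$, $C(M^\pm)\le10^4$, $V_{M^+}(\pi)=1$ and $V_{M^-}(\pi)=0$. Any estimator based on $\mathcal D_1$ that has error below $1/2$ with probability at least $2/3$ in both requires*
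$$K\ge 2^{2^H}/180.$$

The same lower bound applies to learning. A logged policy has value $1/2$ in both MDPs, so choosing the better of it and $\pi$ distinguishes them.

By contrast, every action of $\pi$ is played, with probability at least $1/3$, by a one-step option logged at that step. Its state-action concentrability is therefore at most $3C(M)$ in every covered MDP. The tabular plug-in estimator based on $\mathcal D_2$ thus needs only $\mathrm{poly}(H,S,C(M))/\epsilon^2$ of the same episodes.

### 5.2 Recognizing an Evaluable Option

System (1) has exponential size. Unless P = PSPACE, no equivalent criterion can be checked in polynomial time. (See Appendix E.)

**Theorem 5 (Deciding evaluability).** *Given rational tables for the options, the behavior policy and a new Markov option lasting the whole episode, deciding whether the conditions of Corollary 1 hold is PSPACE-complete. It remains so for a fixed collection of state-blind options of duration at most two.*

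### 5.3 Further Discussion

- **Storage.** Suppose $A\ge2$ and every option logged at step 1 lasts at least $\ell$ steps. If every action sequence can be evaluated, then $O\ge A^\ell/2$. To see this, fix the features and take $m=1$ in (1). The left sides lie in a space of dimension at most $O\sum_{k\ge\ell}A^{H-k}\le2OA^{H-\ell}$, while the right sides span dimension $A^H$. Long options therefore preserve the full flexibility of $\mathcal D_2$ only if there are exponentially many of them.

- **An easy case.** If all options are fixed action sequences, (1) decouples across paths. A cover of a new sequence is then a unit flow from $1$ to $H+1$ along the logged occurrences of options in it, used in either direction. This is a zigzag factorization (Anselmo, 1990). When one exists, a simple path gives $\|w\|_1\le H$. The options in Theorems 4(b) and 5 differ from this case by at most one coin toss per run.

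- **The role of $\mathcal Y$.** Theorems 1 and 3 hold for every state space. Theorem 2 chooses $\mathcal Y$, and our choice is exponentially large. Some such freedom is needed: with a single state, rewards add, so the sequences $00,01,10$ determine $11$ without covering it. We do not characterize evaluability on one fixed state space.

## 6 Conclusions

Option-level data can evaluate a new option in all covered MDPs exactly when the option has a signed cover, and the rate is then parametric up to a logarithm. Overlaps and interruptions give covers of polynomial weight. In general, however, discarding the primitive transitions can raise the sample complexity from polynomial to doubly exponential in the horizon, and it is PSPACE-complete to tell whether evaluation remains possible.

## A Proof of Theorem 1

As in the usual simulation lemma, let $M^m$ follow $M$ before step $m$ and $M'$ from step $m$ on. Thus $M^1=M'$ and $M^{H+1}=M$. Play the actions of $\gamma$ in $M^m$, and let $F_m(\gamma)$ be the expectation of the return times the indicator that the features are those of $\gamma$. Then $V_{M^m}(\pi)=\sum_\gamma\pi(\gamma)F_m(\gamma)$.

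Substituting (1) and telescoping inside each window gives
$$V_M(\pi)-V_{M'}(\pi)=\sum_{\gamma,m}\pi(\gamma)(F_{m+1}-F_m)(\gamma)=\sum_{e,p,q}w_e(p,q)\sum_gL_e(g)(F_t-F_h)(pgq).\tag{3}$$

Fix $e=(h,t,o)$, $p$ and $q$. Both $M^t$ and $M^h$ follow $M$ on the prefix and $M'$ on the suffix. Compute $\alpha=\alpha(p,s)$ in $M$ and $b=b(q|s')$ in $M'$. Let $\tilde\alpha$ and $\tilde b$ be the expectations of the prefix and suffix rewards times the indicators of the respective events. Then $0\le\tilde\alpha\le(h-1)\alpha$ and $0\le\tilde b\le(H+1-t)b$. By the Markov property,
$$\sum_gL_e(g)F_t(pgq)=\sum_{s,s'}\Big[(\tilde\alpha b+\alpha\tilde b)\,T_{h,s,o}(t,s')+\alpha b\,U_{h,s,o}(t,s')\Big].$$
The same identity holds for $F_h$ with $T',U'$ in place of $T,U$. Hence the inner sum in (3) has absolute value at most
$$\sum_{s,s'}\alpha(p,s)\,b(q|s')\,\big(H|T_{h,s,o}-T'_{h,s,o}|+|U_{h,s,o}-U'_{h,s,o}|\big)(t,s').$$
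Multiply by $|w_e(p,q)|$ and sum over $q$, using the definition of $|w|_{h,o}(p)$. Summing over $p$, $t$, $h$ and $o$ then gives the claim. ∎

## B Proof of Theorem 2

We first give a construction that is also used in Appendix D. Let $I$ be a finite set with two distinguished elements $\mathsf{in}$ and $\mathsf{out}$. For $\sigma=\pm1$, let $G^\sigma_m(x,a,x')$ be real $I\times I$ matrices. Assume that the absolute values of their entries do not depend on $\sigma$ and have row sums at most one.

Define $M^\sigma$ with $\mathcal Y=I\times\{\pm1\}$ and initial state $(x_1,\mathsf{in},+1)$. From $(x,j,\eta)$ under action $a$ at step $m$:

- Draw $x'$ uniformly from $\mathcal X$, or set $x'=\perp$ if $m=H$. Write $G=G^\sigma_m(x,a,x')$.
- For each $k$, move to $(k,\eta\operatorname{sgn}G_{jk})$ with probability $|G_{jk}|$. With the remaining probability, move to a uniform element of $\mathcal Y$.
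- Rewards are zero before step $H$. At step $H$, the drawn pair $(k,\eta')$ is used only to pay the reward $(1+\eta'\,\mathbb I[k=\mathsf{out}])/2$.

Let $G^\sigma(g)$ be the product of the matrices along a segment $g$.

**Lemma 1.** *The probabilities of the outcomes of a run that occupies window $e$ and goes from feature $x$ to feature $x'$ depend on $\sigma$ only through $\sum_gL_e(g)G^\sigma(g)$, where $g$ ranges over segments from $x$ to $x'$. Moreover,*
$$V_{M^\sigma}(\pi)=\tfrac12+\tfrac12X^{1-H}\sum_\gamma\pi(\gamma)\,G^\sigma(\gamma)_{\mathsf{in},\mathsf{out}}.$$

*Proof.* Given $(x,a,x')$, the probability of moving from $(j,\eta)$ to $(k,\eta')$ has the form $\frac12(\bar G_{jk}+\eta\eta'G_{jk})$, with $\bar G$ independent of $\sigma$. When two such kernels are composed, the mixed terms vanish on summing over the intermediate sign. Along a segment, the kernel is therefore $\frac12(\bar G(g)_{jk}+\eta\eta'G^\sigma(g)_{jk})$. Features are uniform and policies ignore $\mathcal Y$, so both claims follow by summing over segments. ∎

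Let $\mathcal W$ be the linear space of functions of $(\gamma,m)$ that arise as left sides of (1). By assumption, the function $(\gamma,m)\mapsto\pi(\gamma)$ is not in $\mathcal W$. So there is $\psi$ orthogonal to $\mathcal W$, with $|\psi|\le1$ and $\sum_{\gamma,m}\pi(\gamma)\psi(\gamma,m)\ne0$. Orthogonality says that
$$\sum_gL_e(g)\sum_{m=h}^{t-1}\psi(pgq,m)=0\quad\text{for all }e,p,q\text{ with }(h,x_h,o)\text{ logged}.\tag{4}$$

Let $I$ be the disjoint union of all prefixes and all suffixes. Let $\mathsf{in}$ be the prefix $(x_1)$, let $\mathsf{out}$ be the suffix $(\perp)$, and put $c=1/(2|I|)=1/|\mathcal Y|$. For a prefix $p$ ending in $x$ at step $m$ and a suffix $q$ starting in $x'$ at step $m+1$, give $G^\sigma_m(x,a,x')$ the entries
$$p\to(p,a,x'):\ c,\qquad (x,a,q)\to q:\ c,\qquad p\to q:\ c\,\sigma\,\psi\big((p,a,q),m\big).$$
All other entries are zero. The absolute row sums are at most $1/2$.

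No entry leads from a suffix to a prefix. So only the prefix-to-suffix entries of $G^\sigma(g)$ depend on $\sigma$. A term of the $(p,q)$ entry extends $p$ along $g$, jumps at some step $m$ to the suffix consisting of the rest of $g$ followed by $q$, and then shortens that suffix. Therefore
$$G^\sigma(g)_{p,q}=\sigma c^{\,t-h}\sum_{m=h}^{t-1}\psi(pgq,m)$$
when $p,g,q$ fit together, and the entry is zero otherwise.

By (4) and Lemma 1, every logged run has the same outcome law in $M^+$ and $M^-$. Hence so does $\mathcal D_1$. Lemma 1 also gives
$$V_{M^+}(\pi)-V_{M^-}(\pi)=X^{1-H}c^H\sum_{\gamma,m}\pi(\gamma)\psi(\gamma,m)\ne0.$$

Finally, features and option choices evolve as in $M_0$. Given them, at each step $2\le h\le H$, every $y\in\mathcal Y$ has probability between $1/(2|\mathcal Y|)$ and $2/|\mathcal Y|$, under any policy. Step 1 has only one reachable state. Thus $C(M^\pm)\le4C(M_0)$. ∎

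## C Proofs of Theorem 3 and Corollary 1

The outcomes of successive runs from a row can be drawn in advance as an i.i.d. list. Consider its first $n$ entries. There are at most $HS$ pairs $(t,s')$, so by Cauchy–Schwarz the error $H\|\widehat T_i-T_i\|_1+\|\widehat U_i-U_i\|_1$ has mean at most $2H\sqrt{HS/n}$. Changing one entry changes the error by at most $4H/n$. By McDiarmid's inequality, it exceeds its mean by more than $H\sqrt{8\iota/n}$ with probability at most $e^{-\iota}$. A union bound over rows and $n\le K$ shows that $M\in\mathcal C$ with probability at least $1-\xi/4$.

Each $n_i$ is binomial with mean $K\theta^\rho_i$. By Chernoff's bound, with probability at least $1-\xi/4$, all rows with $K\theta^\rho_i\ge8\iota$ have $n_i\ge K\theta^\rho_i/2$.

Assume both events and take $M'\in\mathcal C$. Using $\Delta_i\le2\Gamma_i$ on those rows and $\Delta_i\le4H$ on the others, we obtain
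$$\Delta_i(M,M')\le15\sqrt{H^3S\iota/(K\theta^\rho_i)}.$$
Theorem 1 now gives
$$|V_M(\pi)-V_{M'}(\pi)|\le15\sqrt{\frac{C^wH^3S\iota}{K}}\sum_i\sqrt{\theta^w_i}\le15\sqrt{\frac{C^wH^3SZ^w\overline Z^w\iota}{K}}.$$
Together with $M\in\mathcal C$, this proves (2). For $\pi\in\Pi$, we have $V_M(\widehat\pi)\ge\widehat V(\widehat\pi)\ge\widehat V(\pi)$, which proves the suboptimality bound.

For the corollary, note that $\alpha(p,s)\le\bar d_h(s)$ and $\sum_s\alpha(p,s)\le1$. Hence $C^w\le C(M)\|w\|_1$ and $Z^w\le\|w\|_1$. Also $\overline Z^w\le HSO$. So condition 1 implies condition 3. Letting $K\to\infty$ shows that 3 implies 2, and Theorem 2 shows that 2 implies 1. ∎

## D Proof of Theorem 4

### D.1 The upper bound

System (1) has at most $N$ equations. Its coefficients lie in $[0,1]$ and are multiples of $B^{-2H}$, and its right sides lie in $[0,1]$. If it is solvable and has rank $r$, it has a solution supported on the columns of a nonsingular $r\times r$ submatrix. That submatrix has determinant at least $B^{-2Hr}$ in absolute value. By Cramer's rule, each weight is at most $r!\,B^{2Hr}\le(NB^{2H})^N$ in absolute value. Corollary 1 completes the proof of (a).

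### D.2 Options that perform rewriting

From now on $X=1$, so paths are words of actions. Write $[\gamma]$ for the indicator function of $\{\gamma\}\times[H]$. The option that plays $\gamma$ has a signed cover exactly when $[\gamma]\in\mathcal W$, where $\mathcal W$ is as in Appendix B.

Take an alphabet of *plain* letters and *head* letters. A *configuration* is a word of length $H$ in this alphabet with exactly one head. A *rule* is a pair $u_1u_2\to v_1v_2$, each side having exactly one head, with $u_2\ne v_2$.

Each plain letter gets a one-step option, permitted at every step. Each rule $j$ gets an auxiliary action $\#_j$ and three two-step options, permitted at all steps $h<H$:
$$\{u_1,\#_j\}\,u_2,\qquad \#_j\,\{u_2,v_2\},\qquad \{\#_j,v_1\}\,v_2.\tag{5}$$
Braces denote a fair coin. Each pattern in (5) is implemented by two Markov options, one for each parity of the starting step. The behavior policy chooses uniformly among the options permitted at the current step, including any added below.

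**Lemma 2.** *If a rule turns the configuration $\gamma$ into $\gamma'$, then $[\gamma]+[\gamma']\in\mathcal W$.*

*Proof.* At the position of the rule, with the common prefix and suffix, give the three options in (5) the weights $2,-2,2$. The words containing $\#_j$ cancel. This leaves weight one on the two rewritten steps of both $\gamma$ and $\gamma'$. All other steps carry plain letters and are covered by one-step options. ∎

### D.3 A new option with a cover

Use plain letters $\mathsf 0,\mathsf 1,\mathsf z$, head letters $\mathsf L,\mathsf R$, and the rules
$$\mathsf{R1}\to\mathsf{0R},\qquad \mathsf{R0}\to\mathsf{L1},\qquad \mathsf{0L}\to\mathsf{L0}.$$
Add two one-step options. The first is permitted only at step 1, and plays $\mathsf L$ with probability $1/3$ and $\mathsf R$ with probability $2/3$. The second is permitted only at step $H$, and plays $\mathsf R$. There are 8 actions and $3+18+2=23$ options. The target $\pi$ plays $\mathsf{L0}^{H-1}$.

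For $v\in\{\mathsf 0,\mathsf 1\}^{H-1}$, the first added option and the plain options give $[\mathsf Lv]+2[\mathsf Rv]\in\mathcal W$. Read $v$ as a binary number with its least significant digit first. Starting from $\mathsf Rv$, the rules propagate a carry to the right and return the head to the left, ending at $\mathsf L(v+1)$. The exception is $v=\mathsf 1^{H-1}$, for which they end at $\mathsf 0^{H-1}\mathsf R$.

This last word is covered by one-step options. Working backward through the whole count, using Lemma 2, gives $[\mathsf{L0}^{H-1}]\in\mathcal W$.

### D.4 Two MDPs that are hard to distinguish

Define
$$\lambda_m(\mathsf 0)=1,\quad\lambda_m(\mathsf z)=0,\quad\lambda_m(\mathsf 1)=2^{-2^{m-2}},\quad\lambda_m(\mathsf L)=(-1)^{m-1},\quad\lambda_m(\mathsf R)=(-1)^m2^{-2^{m-1}},$$
and put $\Lambda_m(u)=\lambda_m(u_1)\lambda_{m+1}(u_2)$. For the three rules, $\Lambda_m(u)$ equals $(-1)^m2^{-2^m}$, $(-1)^m2^{-2^{m-1}}$ and $(-1)^m$, respectively. In each case,
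$$\Lambda_m(v)=-\Lambda_m(u).\tag{6}$$

Apply the construction of Appendix B with $I=\{\mathsf{in},\mathsf{out},1,2,3\}$. The entries of the matrices at step $m$ are zero except for the following.

| Action | Entry | Value |
|---|---|---|
| plain letter $a$ | $\mathsf{in}\to\mathsf{in}$ and $\mathsf{out}\to\mathsf{out}$ | $\lambda_m(a)$ |
| head letter $a$ | $\mathsf{in}\to\mathsf{out}$ | $\sigma\lambda_m(a)$ |
| $\#_j$ | $\mathsf{in}\to j$ | $-\sigma$ |
| letter $u_2$ of rule $j$, for $m\ge2$ | $j\to\mathsf{out}$ | $\Lambda_{m-1}(u)$ |
| letter $v_2$ of rule $j$, for $m\ge2$ | $j\to\mathsf{out}$ | $\Lambda_{m-1}(v)$ |

Each matrix row has at most one nonzero entry, of absolute value at most one. This defines two MDPs with ten states. By Lemma 1, $V_{M^\sigma}(\pi)=(1+\sigma)/2$, and the logged policy $\mathsf z^H$ has value $1/2$.

**Coverage.** At most 13 options are permitted at any step, and at least three of them last one step. No option lasts more than two steps, so a new option starts at any given step with probability at least $3/13$. Playing $\mathsf z$ makes the next state uniform. Hence every logged row with $h\ge2$ has
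$$\theta^\rho_i\ge\tfrac3{13}\cdot\tfrac1{13}\cdot\tfrac1{10}\cdot\tfrac1{13}>10^{-4}.$$
At the initial state, $\theta^\rho_i\ge1/13$. Thus $C(M^\pm)\le10^4$.

**Information.** The matrices of plain letters do not depend on $\sigma$. Consider the words $u_1u_2$, $\#_ju_2$, $\#_jv_2$ and $v_1v_2$, started at step $m$. In each product, only the entry $\mathsf{in}\to\mathsf{out}$ depends on $\sigma$, and its values are
$$\sigma\Lambda_m(u),\qquad-\sigma\Lambda_m(u),\qquad-\sigma\Lambda_m(v),\qquad\sigma\Lambda_m(v).$$
Each option in (5) averages two consecutive terms of this list, and by (6) each average is zero. For the added option at step 1, the average is $\sigma(\frac13-\frac23\cdot\frac12)=0$. By Lemma 1, all these runs have the same outcome law in $M^+$ and $M^-$.

Only the option $\mathsf R$ at step $H$ remains. Put $\delta=2^{-2^{H-1}}$. The two laws of its final pair $(k,\eta')$ differ by at most $\delta$ at each of two points and agree elsewhere. Every point has probability at least $1/20$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $40\delta^2$.

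By the chain rule and data processing, the KL divergence between the two laws of $\mathcal D_1$ is at most $40K\delta^2$. An estimator as in (b) yields a test, which forces total variation distance at least $1/3$. Pinsker's inequality then gives $40K\delta^2\ge2/9$, that is, $K\ge2^{2^H}/180$. ∎

## E Proof of Theorem 5

**Membership.** The logged triples can be computed in polynomial time. System (1) has exponential size, and each of its entries is computable in polynomial time. Solvability of a linear system over the rationals is in logspace-uniform $\mathrm{NC}^2$ (Allender et al., 1999), so it can be decided in space $O(\log^2n)$ on inputs of length $n$. Running that algorithm and computing entries on demand uses polynomial space.

**Hardness.** Fix a deterministic one-tape machine for a PSPACE-complete language. By standard normalization, we may assume that it stays within its polynomially padded input, moves its head at every step, halts on every such input, and has no moves from halting states.

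In Appendix D.2, take the tape symbols as plain letters and the pairs (machine state, tape symbol) as head letters. Right and left moves become the rules
$$(\mathsf q,a)\,b\to a'\,(\mathsf q',b),\qquad b\,(\mathsf q,a)\to(\mathsf q',b)\,a'.$$
Add a one-step option, permitted everywhere, for each accepting head letter. This collection does not depend on the input. Let $H$ be the tape length, and let the target play the initial configuration $\gamma_0$.

Suppose the machine accepts. Its last configuration is covered by one-step options, so repeated use of Lemma 2 gives $[\gamma_0]\in\mathcal W$.

Suppose it rejects. Consider the component of $\gamma_0$ in the undirected graph of configurations and moves. By determinism, every configuration in this component leads to the same rejecting configuration, so none is accepting. Set $f(\gamma)=(-1)^{\text{head position}}$ on the component and $f=0$ on other configurations. Then $f(\gamma)+f(\gamma')=0$ for every move $\gamma\to\gamma'$.

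Define $\psi(\gamma,m)=f(\gamma)$ when $\gamma$ is a configuration with its head at $m$. For each rule $j$ and plain words $p,q$, with $m$ the position of $\#_j$, define
$$\psi(p\,\#_ju_2\,q,\,m)=-f(puq),\qquad\psi(p\,\#_jv_2\,q,\,m)=-f(pvq).$$
Set all other values to zero.

We check (4). It holds for the one-step options, because $\psi$ vanishes at plain letters and at accepting heads. No option in (5) ends with an auxiliary action, so its terms all vanish unless the prefix and suffix are plain. In that case, the three sums are one half of
$$f(puq)-f(puq),\qquad-f(puq)-f(pvq),\qquad-f(pvq)+f(pvq),$$
and each is zero. Thus $\psi$ is orthogonal to $\mathcal W$, while its inner product with $[\gamma_0]$ is $f(\gamma_0)\ne0$. So $[\gamma_0]\notin\mathcal W$, and the target has a signed cover exactly when the machine accepts. ∎
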